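# Approximability of Clarke subdifferentials of Löwner mappings in Euclidean Jordan algebras

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how closely one can approximate the Clarke subdifferential of a Löwner mapping, that is, of a spectral mapping that applies one scalar function to every eigenvalue. When this function is piecewise $C^1$ and the algebra has rank $r$, we give explicit semidefinite representable lower and upper approximations that are homothetic with ratio $O(\log r)$. We then prove a matching conditional lower bound, already for the projection onto positive semidefinite matrices. In polynomial time, the ratio $o(\log r)$ is impossible under the Gap Exponential Time Hypothesis, and the ratio $(\log r)^{1-\epsilon}$ is impossible unless NP has quasi-polynomial algorithms. The same lower bounds hold for the advantage over random in the weighted maximum acyclic subgraph problem.

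**Keywords:** Euclidean Jordan algebras, spectral mappings, Clarke subdifferential, Grothendieck inequality, hardness of approximation.

**2020 AMS Classification:** 49J52, 90C22, 17C20, 68Q17

## 1 Introduction

Many problems of conic optimization reduce to equations that are Lipschitz continuous but not differentiable. For a locally Lipschitz mapping $G$, the *Bouligand subdifferential* $\partial_B G(u)$ collects the limits of Jacobians $G'(v)$ as $v$ tends to $u$. Its convex hull is the *Clarke subdifferential* $\partial_C G(u)$. Non-smooth Newton methods and their convergence conditions are formulated in terms of these sets [QS93]. The mappings of interest are often spectral, the main example being the projection $\Pi$ onto a symmetric cone.

Malick and Sendov [MS06] described $\partial_C\Pi$ for symmetric matrices, and Kong, Tunçel and Xiu [KTX09] did so for all symmetric cones. More general spectral mappings are treated in [DSST20]. These descriptions involve a convex hull over all the eigenbases of a multiple eigenvalue, and give no efficient way of optimizing over the set or of testing membership in it.

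Baes [Bae08] pointed out that this convex hull is the delicate step, and proposed lower and upper approximations in its place. They come with no guarantee of quality. For $\Pi$ at the origin, his lower approximation consists of multiplication operators, and has in general a smaller dimension than $\partial_C\Pi(0)$. (We do not use the formula for $\partial_B G$ in [Bae08], which omits some limits of divided differences present in [MS06].)

We ask in this paper how good a tractable approximation can be. For piecewise $C^1$ Löwner mappings, a class that contains $\Pi$ and the soft thresholding and clipping of eigenvalues, the answer is as follows.

- In every Euclidean Jordan algebra of rank $r$, the set $\partial_C G(u)$ lies between two explicit semidefinite representable sets that are homothetic with ratio $120(1+\lceil\log_2 r\rceil)$ (Theorem 4.1).
- For real symmetric matrices, no polynomial-time method achieves the ratio $o(\log r)$ if the Gap Exponential Time Hypothesis (Gap-ETH) holds. None achieves $(\log r)^{1-\epsilon}$ unless NP has quasi-polynomial algorithms (Theorem 6.1).

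The negative result holds for $\Pi$, hence for every class of spectral mappings containing it. We claim no positive result for non-separable spectral mappings.

The first statement rests on the noncommutative Grothendieck inequality of Pisier [Pis78], whose Jordan version appears in [CIL89] and whose algorithmic use is due to Naor, Regev and Vidick [NRV14]. We prove the form we need by truncation, following Kaijser [Kai83].

The second statement is our main contribution, and requires a new hardness theorem for ordering problems. Charikar, Makarychev and Makarychev [CMM07] approximate within $O(\log n)$ the advantage of the best acyclic subgraph over a random ordering. Constant factors were excluded under the Unique Games Conjecture in [GMR08], and the reduction of [BK19] excludes them if $\mathrm{P}\ne\mathrm{NP}$. To our knowledge, no nearly logarithmic hardness was known. We show that the factor of [CMM07] has the optimal order under Gap-ETH (Corollary 6.1).

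We borrow from [GMR08] the idea of a multiscale gadget on which only dictators can profit from all scales, and from [GRSW16, BRS17] that of retaining only the linear part of a code. The new ingredient is an operator that factors through a Markov chain, and whose tensor powers are exponentially small on sparse vectors when the underlying instance is far from satisfiable.

## 2 Preliminaries on Euclidean Jordan algebras

Let $\mathcal J$ be a Euclidean Jordan algebra of dimension $N$ and rank $r$, with unit $e$ and scalar product $\langle a,b\rangle=\mathrm{tr}(ab)$; see [FK94]. We write $a\preceq b$ when $b-a$ is a square, and $L(a)$ for the multiplication by $a$. We set
$$Q_{a,b}:=L(a)L(b)+L(b)L(a)-L(ab),\qquad Q_a:=Q_{a,a}.$$
The operator $Q_a$ preserves the order, $Q_ae=a^2$, and $Q_e=I$. By bilinearity,
$$Q_{a,b}=Q_{(a+b)/2}-Q_{(a-b)/2}.\tag{1}$$
In the algebra $\mathbb S^r$ of real symmetric matrices, $Q_{a,b}h=(ahb+bha)/2$.

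For an idempotent $p$, let $\mathcal J_1(p):=\{a:pa=a\}$. We extend operators on this subalgebra by zero on its orthogonal complement. For $a,b\in\mathcal J_1(p)$, the operator $Q_{a,b}$ is then the same in $\mathcal J_1(p)$ and in $\mathcal J$.

A function $\varphi:\mathbb R\to\mathbb R$ is *piecewise* $C^1$ if it is $C^1$ on each of finitely many closed intervals covering $\mathbb R$. Its *Löwner mapping* sends $v=\sum_i\lambda_ic_i$, where $\{c_1,\dots,c_r\}$ is a Jordan frame, to $G(v):=\sum_i\varphi(\lambda_i)c_i$. This mapping is locally Lipschitz continuous. We write $\varphi[s,t]$ for the divided difference, with $\varphi[t,t]=\varphi'(t)$.

**Theorem 2.1 ([Bae07], [SS08])** *The mapping $G$ is differentiable at $v=\sum_i\lambda_ic_i$ if and only if $\varphi$ is differentiable at every $\lambda_i$. In that case,*
$$G'(v)=\sum_{i,j=1}^r\varphi[\lambda_i,\lambda_j]\,Q_{c_i,c_j}.$$

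We also need two classical facts.

**Lemma 2.1** *For all $a,b\in\mathcal J$, we have $2(ab)^2\preceq Q_ab^2+Q_ba^2$.*

*Proof*

By the Shirshov–Cohn Theorem (Theorem 7.2.5 in [HS84]), the subalgebra generated by $a$ and $b$ is isomorphic to a Jordan algebra of real symmetric matrices. If $Y$ is the matrix product of $a$ and $b$, the right-hand side minus the left-hand side equals $(Y-Y^T)(Y-Y^T)^T/2$. ■

**Lemma 2.2 (Rademacher–Menshov decomposition)** *The set $\{(i,j):1\le i<j\le n\}$ can be partitioned into $\lceil\log_2n\rceil$ layers. Each layer is a union of rectangles $B\times B'$, and all the sets $B,B'$ occurring in one layer are pairwise disjoint.*

*Proof*

The layer of $(i,j)$ is the most significant binary digit where $i-1$ and $j-1$ differ. The preceding digits determine its rectangle. ■

## 3 Clarke subdifferential of Löwner mappings

Let $\mathcal C(\mathcal J)$ be the Clarke subdifferential at $0$ of the Löwner mapping of $|\cdot|$, so that $\partial_C\Pi(0)=(I+\mathcal C(\mathcal J))/2$. In this section, we reduce our problem to this one set. The first two propositions are essentially known [MS06, KTX09, DSST20], and we include their short proofs.

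For an ordered Jordan frame $c$ and $s\in\{\pm1\}^r$, we define the *staircase operator*
$$V(c,s):=\sum_{i,j=1}^r s_{\min(i,j)}\,Q_{c_i,c_j}.$$

**Proposition 3.1** *The set $\mathcal C(\mathcal J)$ is the convex hull of the staircase operators. In particular, $\mathcal C(\mathcal J)=-\mathcal C(\mathcal J)$.*

*Proof*

At $v=\sum_i s_it_ic_i$ with all $t_i>0$, the divided differences of $|\cdot|$ are $(s_it_i+s_jt_j)/(t_i+t_j)$. Taking $t_i=\delta^i$ and $\delta\downarrow0$ yields $V(c,s)$.

Conversely, let $\theta_i$ be independent exponential variables with rates $t_i$. Then $\theta_i<\theta_j$ with probability $t_i/(t_i+t_j)$. Hence the Jacobian at $v$ is the expectation of the staircase operator obtained by listing the pairs $(c_i,s_i)$ by increasing $\theta_i$. The staircase operators form a compact set, so their convex hull also contains all limits of Jacobians. ■

Now let $u=\sum_\alpha\mu_\alpha e_\alpha$ be the spectral decomposition of $u$, with distinct $\mu_\alpha$. We put $\mathcal J_\alpha:=\mathcal J_1(e_\alpha)$ and
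$$\beta_\alpha:=\frac{\varphi'_+(\mu_\alpha)+\varphi'_-(\mu_\alpha)}2,\qquad \gamma_\alpha:=\frac{\varphi'_+(\mu_\alpha)-\varphi'_-(\mu_\alpha)}2,$$
$$V_0:=\sum_\alpha\beta_\alpha Q_{e_\alpha}+\sum_{\alpha\ne\alpha'}\varphi[\mu_\alpha,\mu_{\alpha'}]\,Q_{e_\alpha,e_{\alpha'}}.$$

**Proposition 3.2** *If $\varphi$ is piecewise $C^1$, then $\partial_CG(u)=V_0+\sum_\alpha\gamma_\alpha\,\mathcal C(\mathcal J_\alpha)$.*

*Proof*

We can write $\varphi(\mu_\alpha+t)=\beta_\alpha t+\gamma_\alpha|t|+\psi_\alpha(t)$, where $\psi_\alpha$ is $C^1$ near $0$ and $\psi_\alpha'(0)=0$. Consider points of differentiability converging to $u$. Along a subsequence, their Jordan frames converge to a frame of $u$, which is a union of frames of the $\mathcal J_\alpha$.

Divided differences between eigenvalues with different limits tend to $\varphi[\mu_\alpha,\mu_{\alpha'}]$. Those between eigenvalues tending to $\mu_\alpha$ equal $\beta_\alpha+\gamma_\alpha\Omega_{ij}+o(1)$. By the previous proof, $\Omega$ is a convex combination of reordered matrices $[s_{\min(i,j)}]$. Thus Theorem 2.1 gives the inclusion $\subseteq$.

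For the converse, choose a frame $c^\alpha$ and signs $s^\alpha$ in each $\mathcal J_\alpha$. The Jacobian at $u+\sum_{\alpha,i}s_i^\alpha\delta^ic_i^\alpha$ tends to $V_0+\sum_\alpha\gamma_\alpha V(c^\alpha,s^\alpha)$ as $\delta\downarrow0$. ■

A set is *semidefinite representable* if it is a projection of the solution set of a linear matrix inequality. The next observation shows that no exact formula of this type exists, whatever its size.

**Proposition 3.3** *For $r\ge4$, the set $\mathcal C(\mathbb S^r)$ is not semidefinite representable.*

*Proof*

The set $(I+\mathcal C(\mathbb S^r))/2$ is the convex hull of the operators $V=\sum_{i,j} b_{\min(i,j)}Q_{c_i,c_j}$ with $b\in\{0,1\}^r$. On these, the linear form $\mathrm{Tr}\,V-\langle e,Ve\rangle$ equals $\sum_{i<j}b_i\ge0$. It therefore exposes the face $F=\mathrm{conv}(\{0\}\cup\{Q_{xx^T}:\|x\|=1\})$.

Since $\langle h,Q_{xx^T}h'\rangle=(x^Thx)(x^Th'x)$, the cone of nonnegative quartic forms in $r$ variables is a linear image of the dual cone of $F$. Affine sections, dual cones and linear images preserve semidefinite representability. However, Scheiderer [Sch18] proved that this cone of forms is not semidefinite representable for $r\ge4$. ■

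## 4 Semidefinite lower and upper approximations

We define, with finite sums,
$$\Gamma(\mathcal J):=\Big\{\sum_k\varepsilon_kQ_{a_k}:\ \varepsilon_k=\pm1,\ \sum_ka_k^2\preceq e\Big\}.$$
Let $Z\mapsto Q[Z]$ be the linear map on self-adjoint operators of $\mathcal J$ for which $Q[a\otimes a]=Q_a$. Then
$$\Gamma(\mathcal J)=\{Q[Z_1-Z_2]:\ Z_1,Z_2\text{ positive semidefinite},\ Q[Z_1+Z_2]e\preceq e\}.$$
This compact, convex and centrally symmetric set is thus described by two $N\times N$ semidefinite constraints and one constraint in the cone of squares. The feasible pairs $(Z_1,Z_2)$ satisfy $\mathrm{Tr}(Z_1+Z_2)\le r$, and small positive multiples of the identity are strictly feasible. In particular, linear optimization over $\Gamma(\mathbb S^r)$ takes polynomial time for any fixed relative accuracy.

**Lemma 4.1** *If the eigenvalues of $a$ and $b$ lie in $[-1,1]$, then $Q_{a,b}\in20\,\mathcal C(\mathcal J)$.*

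*Proof*

We abbreviate $\mathcal C(\mathcal J)$ to $\mathcal C$. For an idempotent $p$, both $I$ and $2Q_p-I$ are staircase operators. For the second, list a frame of $e-p$ with negative signs, then a frame of $p$ with positive signs. Hence $Q_p\in\mathcal C$. For orthogonal idempotents $p,p'$, we get
$$Q_{p-p'}=2Q_p+2Q_{p'}-Q_{p+p'}\in5\,\mathcal C.$$

Let $a=\sum_i\lambda_ic_i$. Take $z=\sum_iz_ic_i$ with independent $z_i\in\{\pm1\}$ of mean $\lambda_i$. Take $z'=\sum_iz_i'c_i$ with independent centered $z_i'\in\{0,\pm1\}$ of variance $1-\lambda_i^2$. Then $Q_a=\mathbb EQ_z-\mathbb EQ_{z'}\in10\,\mathcal C$. We conclude with (1). ■

**Theorem 4.1** *Let $G$ be the Löwner mapping of a piecewise $C^1$ function on a Euclidean Jordan algebra of rank $r$, and let $u\in\mathcal J$. With $\Gamma_u:=\sum_\alpha\gamma_\alpha\Gamma(\mathcal J_\alpha)$, we have*
$$V_0+\tfrac1{120}\,\Gamma_u\ \subseteq\ \partial_CG(u)\ \subseteq\ V_0+(1+\lceil\log_2r\rceil)\,\Gamma_u.$$

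*Proof*

By Proposition 3.2, it suffices to compare $\mathcal C=\mathcal C(\mathcal J)$ with $\Gamma=\Gamma(\mathcal J)$. We have
$$V(c,s)=\sum_is_iQ_{c_i}+2\sum_{i<j}s_iQ_{c_i,c_j},$$
and the first sum is in $\Gamma$. We split the second by Lemma 2.2. A rectangle $B\times B'$ contributes $Q_{(a+b)/\sqrt2}-Q_{(a-b)/\sqrt2}$, where $a=\sum_{i\in B}s_ic_i$ and $b=\sum_{j\in B'}c_j$. The squares of $(a\pm b)/\sqrt2$ add up to $\sum_{i\in B\cup B'}c_i$. Each layer therefore contributes an element of $\Gamma$, which proves the upper inclusion.

For the lower inclusion, we note a consequence of (1). If $a,b$ are random elements with finitely many values, then
$$\mathbb Ea^2\preceq t^2e,\quad\mathbb Eb^2\preceq t'^2e\quad\Longrightarrow\quad\mathbb EQ_{a,b}\in tt'\,\Gamma.\tag{2}$$
Let $V=\sum_k\varepsilon_kQ_{a_k}$ with $\sum_ka_k^2\preceq e$. With independent uniform signs $\theta_k$, we set $a=\sum_k\theta_ka_k$ and $b=\sum_k\varepsilon_k\theta_ka_k$. Then $V=\mathbb EQ_{a,b}$ and $\mathbb Ea^2\preceq e$. By Lemma 2.1,
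$$\mathbb Ea^4=\Big(\sum_ka_k^2\Big)^2+4\sum_{k<l}(a_ka_l)^2\preceq e+2\sum_kQ_{a_k}\Big(\sum_la_l^2\Big)\preceq3e.$$

Let $\bar a$ be obtained by clipping the eigenvalues of $a$ to $[-\sqrt3,\sqrt3]$. Since $|t|-\sqrt3\le t^2/(4\sqrt3)$, we have $\mathbb E(a-\bar a)^2\preceq\mathbb Ea^4/48\preceq e/16$. The same holds for $b$, which has the same law as $a$. Lemma 4.1 and (2) now give
$$V=\mathbb EQ_{\bar a,\bar b}+\mathbb EQ_{a-\bar a,b}+\mathbb EQ_{\bar a,b-\bar b}\in60\,\mathcal C+\tfrac12\Gamma.$$
Comparing support functions, we obtain $\Gamma\subseteq120\,\mathcal C$. ■

## 5 A gap theorem for orderings

The logarithm in Theorem 4.1 comes from the choice of an order on the Jordan frame. We prove here that such a choice is hard to optimize. For a real square matrix $T$ indexed by a finite set $X$, we define
$$\mathrm{adv}(T):=\max_\tau\sum_{\tau(x)<\tau(x')}T_{xx'},\qquad \mathrm{ord}(T):=\max_{\tau,\tau',\varepsilon,\varepsilon'}\sum_{\tau(x)<\tau'(x')}\varepsilon(x)\varepsilon'(x')T_{xx'},$$
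where $\tau,\tau':X\to\mathbb R$ and $\varepsilon,\varepsilon':X\to\{\pm1\}$. Clearly, $\mathrm{adv}(T)\le\mathrm{ord}(T)$.

We start from the following problem $\mathrm P(\eta,d)$, where $0<\eta\le1$. An instance has $m$ *clauses*, each a triple of not necessarily distinct Boolean variables, and each variable occurs at most $d$ times. A clause is satisfied when exactly one of its three entries is true. One must distinguish *satisfiable* instances from *far* ones, in which every assignment violates at least $\eta m$ clauses.

The gap version of 3-SAT reduces to this problem, for suitable constants $\eta,d$, with a linear increase in size. One applies the degree reduction of [PY91], then the local gadgets of [Sch78]. By the PCP Theorem [ALM+98], $\mathrm P(\eta,d)$ is therefore NP-hard for some $\eta,d$.

Gap-ETH [Din16, MR17] states that, for some constant gap and some $\delta_0>0$, gap 3-SAT with $m$ clauses cannot be solved in time $O(2^{\delta_0m})$. It implies the same assertion for some $\mathrm P(\eta,d)$. Below, all constants depend only on $\eta$ and $d$.

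We write $[m]=\{1,\dots,m\}$. Clauses $v\in[m]$ and *positions* $p\in\{0,1,2,3\}$ carry the uniform probability, and *labels* $s\in[3]$ carry the counting measure. Unless indicated otherwise, norms are $L_2$ norms. Let $h_s(p)=1$ if $p\in\{0,s\}$, and $h_s(p)=-1$ otherwise. These three functions are orthonormal, so that
$$(Ay)(v,p):=\sum_{s}h_s(p)\,y(v,s)$$
defines an isometry.

Next, we define a symmetric stochastic matrix $W$ on the pairs $(v,p)$. For $p\ge1$, it averages over all the occurrences of the $p$-th variable of $v$. On $[m]\times\{0\}$, it is the random walk of a constant-degree expander, of norm at most $1/2$ on centered functions. Such expanders can be built in polynomial time for every $m$ (see [AB09]). Enlarging $d$, we assume that each row of $W$ has at most $d$ nonzero entries.

Our basic object is the self-adjoint contraction
$$M:=A^*WA.$$
We call $y$ *$D$-sparse* if, for every $v$, at most $D$ labels $s$ have $y(v,s)\ne0$. For $\sigma:[m]\to[3]$, let $y_\sigma$ be the indicator function of the graph of $\sigma$. It has norm $1$.

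**Lemma 5.1** *If the instance is satisfiable, then $My_\sigma=y_\sigma$ for some $\sigma$. If it is far, then $\|My\|\le(1-2\kappa)\|y\|$ for every $1$-sparse $y$, where $\kappa:=\eta/240$.*

*Proof*

In the first case, let $\sigma(v)$ be the position of the true entry of $v$. Then $Ay_\sigma$ equals $1$ at position $0$, and elsewhere equals the truth value, written $\pm1$. It is thus fixed by $W$.

In the second case, write $y(v,s)=z(v)y_\sigma(v,s)$, and let $\bar z$ be the mean of $z$. Let $g$ be the projection of $Ay$ on the fixed space of $W$, and $\Delta:=\|Ay-g\|^2$. As $g(v,0)=\bar z$, we have $\|z-\bar z\|^2\le4\Delta$. Consequently, $\|\bar zAy_\sigma-g\|\le3\sqrt\Delta$.

For $p\ge1$, the value $g(v,p)$ depends only on the variable at $(v,p)$. Declare this variable true when $\bar zg(v,p)>0$. Every violated clause has a position where $|\bar zAy_\sigma-g|\ge|\bar z|$. Hence $\eta\bar z^2/4\le9\Delta$, and
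$$\|y\|^2=\bar z^2+\|z-\bar z\|^2\le40\Delta/\eta.$$
Finally, $\|My\|^2\le\|g\|^2+\Delta/4=\|y\|^2-3\Delta/4\le(1-\eta/60)\|y\|^2$. ■

The tensor power $M^{\otimes k}$ acts on functions of $(v,s)\in[m]^k\times[3]^k$, for which sparsity is defined in the same way. The next lemma plays the role of a parallel repetition theorem [Raz98].

**Lemma 5.2** *There is a constant $c\in(0,1)$ such that, for every far instance, every $k\geq1$ and every $2^{ck}$-sparse $y$,*
$$\|M^{\otimes k}y\|\le2^{-ck}\|y\|.$$

*Proof*

Let $M_i$ denote $M$ acting on the $i$-th coordinate. In $M$, each clause interacts with at most $4d$ clauses. Hence $M_i$ maps $D$-sparse functions to $12dD$-sparse functions.

Suppose that $y\ne0$ is $2^{\kappa^2k/2}$-sparse, and let $K\subseteq[k]$ have at least $k/2$ elements. We claim that $\|M_iy\|\le(1-\kappa)\|y\|$ for some $i\in K$.

Draw $(v,s)$ with probability proportional to $y(v,s)^2$. Write $\mathrm{Ent}$ for the Shannon entropy in bits, and $s_{-i}$ for $s$ without its $i$-th coordinate. By the chain rule,
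$$\sum_{i=1}^k\mathrm{Ent}(s_i\mid v,s_{-i})\le\mathrm{Ent}(s\mid v)\le\kappa^2k/2.$$
Thus $\mathrm{Ent}(s_i\mid v,s_{-i})\le\kappa^2$ for some $i\in K$. Let $y'$ be obtained by keeping, for each $(v,s_{-i})$, only one entry of $y$ of largest modulus. The entropy of a distribution is at least one minus its largest probability, so $\|y-y'\|\le\kappa\|y\|$. For fixed $(v_{-i},s_{-i})$, the function $y'$ is $1$-sparse in $(v_i,s_i)$. Lemma 5.1 gives $\|M_iy\|\le(1-2\kappa)\|y'\|+\kappa\|y\|$, which proves the claim.

Starting from a $2^{\kappa^2k/4}$-sparse function, we can apply the claim $j=\lceil\kappa^2k/(4\log_2(12d))\rceil$ times, with $K$ the set of coordinates not yet used. The remaining $M_i$ are contractions, and $(1-\kappa)^j\le2^{-\kappa j}$. We can therefore take $c=\kappa^3/(4\log_2(12d))$. ■

**Theorem 5.1** *There are constants $c_1,k_0>0$ with the following property. Consider an instance of $\mathrm P(\eta,d)$ with $m$ clauses and an integer $k\ge\max(k_0,\log_2m)$, and let*
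$$n:=\binom{m+k-1}{k}2^{12k}.$$
*In time polynomial in $n$, one can compute a rational skew-symmetric $n\times n$ matrix $T$ such that $\mathrm{adv}(T)\ge c_1k$ if the instance is satisfiable, and $\mathrm{ord}(T)\le75$ if it is far.*

*Proof*

*Construction.* Let $q:=2^{\lfloor ck/11\rfloor-1}$, so that $(2q)^{11}\le2^{ck}$. We embed $[3]^k$ in the field with $2^{2k}$ elements, and let $\Xi$ be the set of the $2^{12k}$ polynomials of degree at most $5$ over this field. Keeping $\log_2q$ bits of each value, we regard $\xi\in\Xi$ as a map $[3]^k\to[q]$. For a uniform $\xi$, the values $\xi(s)$ are uniform and $6$-wise independent.

For $v\in[m]^k$, let $\pi_v$ be the permutation of coordinates that sorts $v$, keeping equal entries in their original order. We put $\xi_v(s):=\xi(\pi_vs)$. The sets $X:=[m]^k\times\Xi$ and $[q]$ carry the uniform probability. For $f:X\to\mathbb R$, we define $(Rf)(v,s)\in L_2([q])$ as the centered function
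$$j\mapsto\mathbb E_\xi[f(v,\xi)\mid\xi_v(s)=j]-\mathbb E_\xi f(v,\xi).$$
By pairwise independence and Bessel's inequality,
$$\sum_s\|(Rf)(v,s)\|^2\le\mathbb E_\xi f(v,\xi)^2.\tag{3}$$

Let $H$ be the $q\times q$ matrix with $H_{ij}=1/(4(j-i))$ for $i\neq j$, and $H_{ii}=0$. It is skew-symmetric, and its norm is at most $\pi/4<1$ by Hilbert's inequality. We define the skew-symmetric bilinear form
$$\omega(f,g):=\langle Rf,(M^{\otimes k}\otimes H)Rg\rangle.$$
Two points $(v,\xi)$ and $(v',\xi')$ of $X$ are *equivalent* when $\xi=\xi'$ and $v'$ is a rearrangement of $v$. There are $n$ classes. For classes $Y,Y'$, we set $T_{YY'}:=\omega(1_Y,1_{Y'})$.

*Satisfiable instances.* Take $\sigma$ from Lemma 5.1, and apply it to $v\in[m]^k$ coordinatewise. The function $\tau(v,\xi):=\xi_v(\sigma(v))=\xi(\sigma(\pi_vv))$ is constant on classes. The indicator $f_j$ of $\{\tau=j\}$ satisfies $Rf_j=y_\sigma^{\otimes k}\otimes(1_j-1/q)$. Therefore
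$$\mathrm{adv}(T)\ge\sum_{i<j}\langle1_i-1/q,\,H(1_j-1/q)\rangle\ge\frac1{4q}\sum_{t=1}^{q-1}\frac{q-t}t-2\ge\frac{\ln q}4-3.$$
Indeed, $\langle1,H1\rangle=0$, and each of the two cross terms pairs $H1$ with a function bounded by $1$. The right-hand side is at least $c_1k$ for large $k$.

*Far instances: heavy labels.* Functions on classes are functions on $X$. It thus suffices to fix $\tau,\tau',\varepsilon,\varepsilon'$ on $X$ and to bound
$$\Sigma(\omega):=\sum_{\tau(x)<\tau'(x')}\omega(\varepsilon1_x,\varepsilon'1_{x'}).$$
For each $v$, we list $\Xi$ by nondecreasing $\tau(v,\cdot)$. For $0\le\ell\le12k$, let $\mathcal D_\ell(v)$ be the partition of this list into $2^\ell$ consecutive blocks of equal size. For $B\in\mathcal D_\ell(v)$, we write $\mu=2^{-\ell}$ and
$$y_B(s):=\big(R(\varepsilon1_{\{v\}\times B})\big)(v,s).$$
We have $\|y_B(s)\|_\infty\le2q\mu$, and $\sum_s\|y_B(s)\|^2\le\mu$ by (3).

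A label $s$ is *heavy* for $v$ if $\|y_B(s)\|_\infty>\mu^{5/6}$ for some $\ell$ and some $B\in\mathcal D_\ell(v)$. Otherwise, it is *light*. This inequality forces $2^\ell<(2q)^6$ and $\|y_B(s)\|^2>\mu^{5/3}/q$. A block therefore accounts for at most $q\mu^{-2/3}$ heavy labels, and the number of heavy labels of $v$ is at most
$$\sum_{\ell:\,2^\ell<(2q)^6}q\,2^{5\ell/3}\le(2q)^{11}\le2^{ck}.$$

We split $R=R_0+R_1$, where $R_0$ keeps the light labels and $R_1$ the heavy ones. In the same way, $(\tau',\varepsilon')$ defines partitions $\mathcal D'_\ell(v)$ and a splitting $R=R_0'+R_1'$. Let
$$\omega_0(f,g):=\langle R_0f,(M^{\otimes k}\otimes H)R_0'g\rangle,\qquad\omega_1:=\omega-\omega_0.$$
Applying Lemma 5.2 to each of the $q$ components of $R_1f$ and $R_1'g$, we get $|\omega_1(f,g)|\le2^{1-ck}\|f\|\|g\|$.

We apply Lemma 2.2 to the at most $2|X|$ values of $\tau$ and $\tau'$. By the Cauchy–Schwarz inequality, each layer contributes at most $2^{1-ck}$ to $\Sigma(\omega_1)$. As $\log_2|X|\le k^2+12k$, we obtain for large $k$:
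$$\Sigma(\omega_1)\le2^{1-ck}(k^2+12k+2)\le1.\tag{4}$$

*Far instances: light labels.* Fix $B\in\mathcal D_\ell(v)$, and let $z_B$ be the light part of $y_B$. Consider
$$\psi(\xi):=\sum_sz_B(s)\big(\xi_v(s)\big).$$
Its summands are centered, $6$-wise independent and bounded by $\mu^{5/6}$, and their variances add up to $\|z_B\|^2$. In the expansion of $\mathbb E\psi^6$, only the $41$ partitions of six indices without singletons contribute. Each contributes at most $\max(\|z_B\|,\mu^{5/6})^6$. By Hölder's inequality,
$$\|z_B\|^2=\mathbb E_\xi\big[\psi(\xi)\,\varepsilon(v,\xi)\,1_B(\xi)\big]\le2\mu^{5/6}\max(\|z_B\|,\mu^{5/6}).$$
Hence $\|z_B\|\le2\mu^{5/6}$.

For $p\in\{0,1,2,3\}^k$, we put $h_s(p)=\prod_ih_{s_i}(p_i)$ and $a_{v,p}(B):=\sum_sh_s(p)z_B(s)$. As the $h_s$ are orthonormal,
$$\mathbb E_p\sum_{B\in\mathcal D_\ell(v)}\|a_{v,p}(B)\|^2\le4\cdot2^{-2\ell/3}.\tag{5}$$
We define $a'_{v,p}(B')$ similarly, and it satisfies the same estimate.

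Given $v$ and $v'$, we partition the region $\{(\xi,\xi'):\tau(v,\xi)<\tau'(v',\xi')\}$ into its maximal dyadic squares $B\times B'$, with $B\in\mathcal D_\ell(v)$ and $B'\in\mathcal D_\ell'(v')$. Let $\mathcal W_\ell(v,v')$ be the set of those of level $\ell$. We claim that $|\mathcal W_\ell(v,v')|\le4\cdot2^\ell$.

Call a square *mixed* if it meets both the region and its complement. If the square of indices $(i,j)$ meets the region, then every square $(i-t,j+t)$ with $t\ge1$ is contained in it. Each antidiagonal thus has at most one mixed square, so level $\ell-1$ has at most $2^\ell$ of them. Every square of $\mathcal W_\ell(v,v')$ with $\ell\ge1$ is one of the four children of a mixed square, and the claim follows.

We now use the factorization $M^{\otimes k}=(A^{\otimes k})^*W^{\otimes k}A^{\otimes k}$. Let $(v,p)$ be uniform, and let $(v',p')$ result from one step of the Markov chain $W^{\otimes k}$. Then $(v',p')$ is uniform as well, and by bilinearity
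$$\Sigma(\omega_0)=\sum_\ell\ \mathbb E\sum_{B\times B'\in\mathcal W_\ell(v,v')}\langle a_{v,p}(B),Ha'_{v',p'}(B')\rangle.$$
By the Cauchy–Schwarz inequality, the inner sum is at most
$$(4\cdot2^\ell)^{1/2}\Big(\sum_{B\in\mathcal D_\ell(v)}\|a_{v,p}(B)\|^2\Big)^{1/2}\Big(\sum_{B'\in\mathcal D'_\ell(v')}\|a'_{v',p'}(B')\|^2\Big)^{1/2}.$$
Taking expectations and using (5), we find $\Sigma(\omega_0)\le8\sum_{\ell\ge0}2^{-\ell/6}<74$. Together with (4), this gives $\mathrm{ord}(T)\le75$.

*Running time.* Represent two classes by $(w,\xi)$ and $(w',\xi')$, with $w,w'$ sorted. The corresponding entry of $T$ is
$$\frac{2^{-24k}}{m^k}\sum_{t,t'\in[3]^k}\big\langle q1_{\xi(t)}-1,\,H(q1_{\xi'(t')}-1)\big\rangle\sum_{v,v'}\prod_{i=1}^kM\big(v_i,(\pi_v^{-1}t)_i;\,v_i',(\pi_{v'}^{-1}t')_i\big),$$
where $v,v'$ run over the rearrangements of $w,w'$. Given $w$ and $t$, the label $(\pi_v^{-1}t)_i$ is determined by $v_i$ and the number of its earlier occurrences in $v$. The last sum can therefore be evaluated by dynamic programming, the state being the pair of multisets of entries of $v$ and $v'$ already chosen. There are at most $4^k$ states. All the rational numbers involved have size polynomial in $q$, $k$ and $\log m$, so the total time is polynomial in $n$. ■

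## 6 Limits of approximation for Clarke subdifferentials

For a linear form $\Lambda$ on the operators of $\mathbb S^r$, let $h_r(\Lambda):=\max\{\Lambda(V):V\in\mathcal C(\mathbb S^r)\}$. The next lemma embeds ordering problems in this support function.

**Lemma 6.1** *Given a rational skew-symmetric $n\times n$ matrix $T$, one can compute in polynomial time a rational linear form $\Lambda_T$ such that*
$$2\,\mathrm{adv}(T)\le h_{2n}(\Lambda_T)\le2\,\mathrm{ord}(T).$$

*Proof*

Let $E_{ab}$ be the matrix units of size $2n$. For $a\ne b$, we set
$$\ell_{ab}(V):=\tfrac12\langle E_{ab}+E_{ba},V(E_{ab}+E_{ba})\rangle-\langle E_{aa},VE_{bb}\rangle,$$
and $\Lambda_T:=\sum_{x,x'=1}^nT_{xx'}\,\ell_{x,n+x'}$.

Let $V=V(c,s)$, where $c_i=u_iu_i^T$ and the $u_i$ are the columns of an orthogonal matrix $U$. From $\langle h,Vh'\rangle=\sum_{i,j}s_{\min(i,j)}(u_i^Thu_j)(u_i^Th'u_j)$, we obtain
$$\ell_{ab}(V)=\sum_{i,j}s_{\min(i,j)}U_{ai}^2U_{bj}^2=\mathbb E\,s_{\min(\iota(a),\iota(b))},$$
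where the $\iota(a)$ are independent and $\iota(a)=i$ with probability $U_{ai}^2$. Now,
$$s_{\min(i,j)}=s_i\,1_{\{i<j\}}+s_j\,1_{\{-i<-j+1/2\}}.$$
For each outcome of $\iota$, each of these two terms contributes at most $\mathrm{ord}(T)$. Proposition 3.1 gives the upper bound.

Conversely, given $\tau$, we list the $2n$ coordinates so that $x$ precedes $n+x'$ exactly when $\tau(x)<\tau(x')$. We use the frame $\{E_{aa}\}$ in this order, with sign $+1$ for $a\le n$ and $-1$ for $a>n$. Then $\ell_{x,n+x'}(V)=2\cdot1_{\{\tau(x)<\tau(x')\}}-1$. Since the entries of $T$ sum to zero, the lower bound follows. ■

We say that an algorithm *approximates $\mathcal C(\mathbb S^r)$ within $\rho(r)$* if, given $r$ and a rational $\Lambda$, it returns a number in $[h_r(\Lambda)/\rho(r),\,h_r(\Lambda)]$. This covers any pair of homothetic lower and upper approximations of ratio $\rho(r)$ over which one can optimize: it suffices to return half the width of the lower one in the direction $\Lambda$.

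**Theorem 6.1** *The set $\mathcal C(\mathbb S^r)=2\,\partial_C\Pi(0)-I$ can be approximated in polynomial time within $O(\log r)$. It cannot be approximated in polynomial time:*

1. *within $(\log r)^{1-\epsilon}$ for any fixed $\epsilon\in(0,1)$, unless every problem in NP can be solved in quasi-polynomial time;*
2. *within $o(\log r)$, unless Gap-ETH fails.*

*Proof*

The first assertion follows from Theorem 4.1. By Theorem 5.1 and Lemma 6.1, a polynomial-time approximation within $\rho$ solves $\mathrm P(\eta,d)$ in time $n^{O(1)}$ whenever $\rho(2n)<c_1k/75$.

For item 1, take $k=\lceil(\log_2m)^{1/\epsilon}\rceil$. Then $\log n=O(k\log m)=O(k^{1+\epsilon})$, so that $\rho(2n)=O(k^{1-\epsilon^2})=o(k)$. The running time is quasi-polynomial in $m$.

For item 2, fix $\delta\in(0,1/2)$ and take $k=\lceil\delta m\rceil$. Then
$$\log n\le k\log\frac{3(m+k)}k+O(k)=O(k\log(1/\delta)).$$
Again $\rho(2n)=o(k)$ as $m\to\infty$. The running time is $2^{O(\delta\log(1/\delta)m)}$, with an implied constant independent of $\delta$. For small $\delta$, this contradicts Gap-ETH. ■

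These lower bounds apply to every piecewise $C^1$ function $\varphi$ that is not $C^1$. Indeed, if $\mu$ is a kink of $\varphi$, Proposition 3.2 shows that $\partial_CG(\mu e)$ is a translate of a nonzero multiple of $\mathcal C(\mathbb S^r)$.

We close with the consequence for acyclic subgraphs. The *advantage* of a weighted digraph is the largest weight of an acyclic subgraph minus half the total weight.

**Corollary 6.1** *The advantage of a digraph with $n$ vertices and nonnegative rational weights cannot be approximated in polynomial time within $o(\log n)$ under Gap-ETH. For fixed $\epsilon\in(0,1)$, it cannot be approximated in polynomial time within $(\log n)^{1-\epsilon}$ unless NP has quasi-polynomial algorithms.*

*Proof*

With $T$ as in Theorem 5.1, give the arc $(x,x')$ the weight $\max(T_{xx'},0)$. By skew-symmetry, ties in $\tau$ can be broken without loss, and the advantage equals $\mathrm{adv}(T)/2$. As $\mathrm{adv}(T)\le\mathrm{ord}(T)$, the proof of Theorem 6.1 applies unchanged. ■
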